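# A Short Proof of Subspace, Dimension and Variable Selection Consistency for SEAS

Claude

*Autonomous unpublished manuscript*

## A Subspace estimation and dimension selection consistency

We give a short proof of the main result, Theorem 1, of Zeng, Mai and Zhang (2024), hereafter ZMZ. It concerns their estimator SEAS for sufficient dimension reduction. The same argument also shortens the proof of their variable selection result, Theorem C.1. Both theorems are taken in the form established in the supplement of ZMZ, whose labels for the assumptions we keep.

### A.1 The estimator and the main theorem

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i\in\mathbb R^p$, $p\ge2$, has a nonsingular covariance matrix $\Sigma$. The target subspace is the column space of $B^\star=\Sigma^{-1}U$, where $U\in\mathbb R^{p\times H}$ and $H\le A$ for a constant $A$. Let $\beta^\star$ be a basis of this subspace, and let $\sigma_1\ge\dots\ge\sigma_{d^\star}>0$ be the nonzero singular values of $B^\star$. The nonzero rows of $B^\star$ are indexed by a set $\mathcal A$ of size $s$, so $1\le d^\star\le s$.

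Given the sample covariance matrix $\widehat\Sigma$ and an estimate $\widehat U$, SEAS computes a minimizer $\widehat B$ of

$$
L(B)=\tfrac12\operatorname{tr}(B^\top\widehat\Sigma B)-\operatorname{tr}(B^\top\widehat U)+\lambda_1\|B\|_{2,1}+\lambda_2\|B\|_*,\qquad B\in\mathbb R^{p\times H}.
$$

Here $\|B\|_{2,1}=\sum_j\|B_j\|_2$ is the sum of the row norms and $\|B\|_*$ is the nuclear norm. The number of singular values of $\widehat B$ that are at least $\delta$ is denoted by $\widehat d$, and the corresponding left singular vectors form $\widehat\beta$. The subspace error is $\mathcal D(\mathcal S_{\beta^\star},\mathcal S_{\widehat\beta})=\|P_{\beta^\star}-P_{\widehat\beta}\|_F/\sqrt{2d^\star}$, where $P_\beta$ is the orthogonal projection onto the column space $\mathcal S_\beta$.

Write $r_n=\sqrt{s\log p/n}$. For an integer $k\ge1$, let $\varphi_{\min}(k)$ and $\varphi_{\max}(k)$ be the extreme values of $v^\top\widehat\Sigma v$ over unit vectors with at most $k$ nonzero entries. The hypotheses of ZMZ are as follows.

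**(C1)** For some constants $a_0,a_1>0$ and every $0<\epsilon\le a_1$, with probability at least $1-a_0p\exp(-a_1n\epsilon^2)$, all entries of $\widehat U-U$ and $(\widehat\Sigma-\Sigma)B^\star$ lie in $[-\epsilon,\epsilon]$.

**(C2)** For some constants $K,c>1$ and $a_2,a_3>0$, and every $k<p$ with $ck\log(ep/k)\le n$, the inequalities $K^{-1}\le\varphi_{\min}(k)\le\varphi_{\max}(k)\le K$ hold with probability at least $1-a_2\exp(-a_3k)$.

**(A1)** $\sigma_{d^\star}\ge Mr_n$ for a sufficiently large constant $M$.

**Theorem A.1.** *Let Conditions (C1) and (C2) hold. Fix any $c_1\ge c_0:=\sqrt{8A/a_1}$ and any $c_2>0$, and put $b=4+2c_2$ and $C_B=13Kbc_1$. There are constants $C_1,C,C'>0$ with the following property. Suppose that $C_1s\log p\le n$, that (A1) holds with $M\ge3C_B$, and that*

$$
2c_1\sqrt{\log p/n}\le\lambda_1\le3c_1\sqrt{\log p/n},\qquad 0\le\lambda_2\le c_2\lambda_1,\qquad C_Br_n\le\delta\le2C_Br_n. \tag{A.1}
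$$

*Then, with probability at least $1-C\exp\{-C'(s\wedge\log p)\}$, the function $L$ has a minimizer, and every minimizer satisfies*

*(i) $\|\widehat B-B^\star\|_F<C_Br_n$;*

*(ii) $\widehat d=d^\star$;*

*(iii) $\mathcal D(\mathcal S_{\beta^\star},\mathcal S_{\widehat\beta})\le 3C_Br_n/(2\sqrt{d^\star}\,\sigma_{d^\star})$.*

Theorem A.1 contains Theorem 1 of ZMZ. Their bound in (iii) is of order $(\sigma_1/\sigma_{d^\star}^2)r_n$, which carries the extra factor $\sigma_1/\sigma_{d^\star}\ge1$. Their standing assumption $H\le s$ is not needed.

### A.2 Relation to earlier proofs

The only earlier proof that we know is in Section F of the supplement of ZMZ. It derives a cone constraint for the error, sorts the rows of the error, and partitions them into blocks, following the technique of Candès et al. (2006) and Bickel et al. (2009). It then compares consecutive blocks and passes from the leading block back to the whole matrix. Statements (ii) and (iii) are obtained from the Hoffman–Wielandt inequality and the Davis–Kahan variant of Yu et al. (2015). Splitting the error into large and small coordinates also underlies the sharp restricted isometry analysis of the lasso in Zhang (2026).

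The proof below does not sort the error or cut it into blocks. With $\Delta=\widehat B-B^\star$ and $q(\Delta)=\operatorname{tr}(\Delta^\top\widehat\Sigma\Delta)$, it rests on two inequalities:

$$
q(\Delta)+\lambda_1\|\Delta\|_{2,1}\le b\lambda_1\sqrt s\,\|\Delta\|_F,
\qquad
\frac{\|\Delta\|_F^2}{2K}\le q(\Delta)+\frac{2K}{k}\|\Delta\|_{2,1}^2 .
$$

For $k$ a large multiple of $s$, substituting the first into the second gives (i). Statement (ii) is then immediate from Weyl's inequality, and (iii) follows from a matrix identity.

These ingredients have precedents. The first inequality adapts the basic inequality for the lasso and group lasso (Bickel et al., 2009; Lounici et al., 2011), and is arranged so that one term absorbs the effect of both penalties. The second is a row-wise version of the transfer principle of Oliveira (2013, Lemma 5.1). Like that principle, it is proved by Maurey's sampling argument (Pisier, 1981). The identity behind (iii) is the exactly low-rank case of the argument of Wedin (1972). Our contribution is the reduction of the theorem to these three steps, each of which we prove in full.

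## B Variable selection consistency

Let $\widehat{\mathcal A}=\{j:\widehat\beta_j\ne0\}$. Here, as in ZMZ, we use three further features of the dimension reduction setting:

- $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$.
- The rows $\widehat U_{\mathcal A}$ depend on the data only through $(X_{i,\mathcal A},Y_i)_{i\le n}$.
- $Y_i$ and $X_{i,\mathcal A^c}$ are independent given $X_{i,\mathcal A}$, because $B^\star$ spans the central subspace.

The tuning parameters are nonrandom. Put $\Gamma=\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}$, and let $R\in\mathbb R^{s\times H}$ have rows $B_j^\star/\|B_j^\star\|_2$, $j\in\mathcal A$.

**(A2′)** $\min_{j\in\mathcal A}\|B_j^\star\|_2\ge Nr_n$ for a sufficiently large constant $N$.

**(A8)** $X_i\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[m^{-1},m]$ for a constant $m$.

**(A9)** Every row of $\Gamma$ has $\ell_1$-norm at most a constant $Q>0$.

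**(A10)** Every row of $\Gamma R$ has $\ell_2$-norm at most $1-\alpha$, for a constant $0<\alpha\le1$.

**Theorem B.1.** *Let (C1), (C2), (A2′) and (A8)–(A10) hold. There are constants $c_1,c_2,C_B,C_1,C,C'>0$ such that, if $C_1s\log p\le n$ and the tuning parameters satisfy (A.1), then with probability at least $1-C\exp\{-C'(s\wedge\log p)\}$ the function $L$ has a unique minimizer and $\widehat{\mathcal A}=\mathcal A$.*

Theorem B.1 contains Theorem C.1 of ZMZ. That result also assumes (A1), a bound on $\sigma_1$, and (A2′) with an extra factor $\sigma_1^2/\sigma_{d^\star}^2$ on the right.

We keep their oracle construction and their regression of the inactive predictors on the active ones. Both belong to the primal–dual witness method (Wainwright, 2009; Obozinski et al., 2011). ZMZ solve for the oracle estimator using $\widehat\Sigma_{\mathcal A\mathcal A}^{-1}$ and complete the argument in eight lemmas. We work with the oracle's error, which the proof of Theorem A.1 already controls, so only one Gaussian tail bound remains.

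## C Preparation for proofs

For a matrix $\Delta$, we write $\Delta_{\mathcal I}$ for the rows indexed by $\mathcal I$, $\|\Delta\|$ for the spectral norm, and $\|\Delta\|_{2,\infty}=\max_j\|\Delta_j\|_2$. The inner product is $\langle W,\Delta\rangle=\operatorname{tr}(W^\top\Delta)$. The norms $\|\cdot\|_{2,\infty}$ and $\|\cdot\|$ are dual to $\|\cdot\|_{2,1}$ and $\|\cdot\|_*$, respectively. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$. For any matrix or vector $\Delta$ with $p$ rows, put $q(\Delta)=\operatorname{tr}(\Delta^\top\widehat\Sigma\Delta)\ge0$. Finally, let

$$
E=\widehat U-\widehat\Sigma B^\star=(\widehat U-U)-(\widehat\Sigma-\Sigma)B^\star .
$$

The only perturbation result that we quote is Weyl's inequality.

**Proposition C.1.** *(Horn and Johnson, 2012, Corollary 7.3.5) The $i$-th largest singular values of two matrices $B$ and $B'$ of the same size differ by at most $\|B-B'\|$.*

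The next lemma extends a lower bound on $q$ from sparse matrices to all matrices.

**Lemma C.1.** *Suppose that, for some $\kappa>0$ and some integer $k\ge1$,*

$$
\varphi_{\min}(k)\ge\kappa^{-1},\qquad \max_j\widehat\Sigma_{jj}\le\kappa. \tag{C.1}
$$

*Then $\kappa^{-1}\|\Delta\|_F^2\le q(\Delta)+(\kappa/k)\|\Delta\|_{2,1}^2$ for every $\Delta\in\mathbb R^{p\times H}$.*

*Proof of Lemma C.1.* Let $\Delta\ne0$. Draw an index $j$ with probability $\pi_j=\|\Delta_j\|_2/\|\Delta\|_{2,1}$, and set $V=e_j\Delta_j^\top/\pi_j$. Then $\mathbb EV=\Delta$ and $q(V)=\widehat\Sigma_{jj}\|\Delta\|_{2,1}^2\le\kappa\|\Delta\|_{2,1}^2$, where the expectation refers only to this draw.

The average $Z$ of $k$ independent copies of $V$ has at most $k$ nonzero rows. Jensen's inequality, (C.1) applied to each column of $Z$, and independence give

$$
\kappa^{-1}\|\Delta\|_F^2\le\kappa^{-1}\mathbb E\|Z\|_F^2\le\mathbb E\,q(Z)=\frac{k-1}{k}q(\Delta)+\frac1k\mathbb E\,q(V)\le q(\Delta)+\frac\kappa k\|\Delta\|_{2,1}^2.\qquad\square
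$$

## D Proof of Theorem A.1

We start with a deterministic error bound.

**Lemma D.1.** *Suppose that $\lambda_1>0$, $\|E\|_{2,\infty}\le\lambda_1/2$ and $0\le\lambda_2\le c_2\lambda_1$. Suppose also that (C.1) holds for some $k\ge2\kappa^2b^2s$, where $b=4+2c_2$. If $L(B)\le L(B^\star)$, then $\Delta=B-B^\star$ satisfies*

$$
\|\Delta\|_F\le2\kappa b\lambda_1\sqrt s,\qquad q(\Delta)\le2\kappa b^2\lambda_1^2s .
$$

*Proof of Lemma D.1.* Expanding the quadratic part of $L$ around $B^\star$ gives

$$
0\ge L(B)-L(B^\star)=\tfrac12q(\Delta)-\langle E,\Delta\rangle+\lambda_1(\|B\|_{2,1}-\|B^\star\|_{2,1})+\lambda_2(\|B\|_*-\|B^\star\|_*).
$$

Let $W$ be obtained from $B^\star$ by replacing its nonzero singular values with ones. Then $\|W\|=1$, $\langle W,B^\star\rangle=\|B^\star\|_*$ and $\|W\|_F=\sqrt{d^\star}\le\sqrt s$. By duality and the triangle inequality,

$$
\begin{aligned}
\langle E,\Delta\rangle&\le\tfrac12\lambda_1\|\Delta\|_{2,1},\\
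\|B\|_{2,1}-\|B^\star\|_{2,1}&\ge\|\Delta\|_{2,1}-2\|\Delta_{\mathcal A}\|_{2,1}\ge\|\Delta\|_{2,1}-2\sqrt s\,\|\Delta\|_F,\\
\|B\|_*-\|B^\star\|_*&\ge\langle W,\Delta\rangle\ge-\sqrt s\,\|\Delta\|_F .
\end{aligned}
$$

Inserting these bounds into the expansion yields

$$
q(\Delta)+\lambda_1\|\Delta\|_{2,1}\le b\lambda_1\sqrt s\,\|\Delta\|_F. \tag{D.1}
$$

Both terms on the left are nonnegative, so each is at most the right side. Hence Lemma C.1 gives

$$
\frac{\|\Delta\|_F^2}{\kappa}\le b\lambda_1\sqrt s\,\|\Delta\|_F+\frac{\kappa b^2s}{k}\|\Delta\|_F^2\le b\lambda_1\sqrt s\,\|\Delta\|_F+\frac{\|\Delta\|_F^2}{2\kappa}.
$$

This proves the first bound, and (D.1) then gives the second. $\square$

*Proof of Theorem A.1.* Set $\kappa=2K$ and $k=\lceil2\kappa^2b^2\rceil s$. Let $\mathcal E$ be the event that $\|E\|_{2,\infty}\le c_0\sqrt{\log p/n}$ and that (C.1) holds. On $\mathcal E$, the hypotheses of Lemma D.1 are met. We prove the three statements on $\mathcal E$ and then bound its probability.

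**Statement (i).** By Lemma D.1, the nonempty closed set $\{B:L(B)\le L(B^\star)\}$ is bounded, so $L$ has a minimizer. For any minimizer, $\Delta=\widehat B-B^\star$ satisfies

$$
\|\Delta\|_F\le4Kb\lambda_1\sqrt s\le12Kbc_1r_n<C_Br_n .
$$

**Statement (ii).** Let $\widehat\sigma_1\ge\widehat\sigma_2\ge\cdots$ be the singular values of $\widehat B$. Proposition C.1, statement (i) and $\sigma_{d^\star}\ge3C_Br_n$ imply

$$
\widehat\sigma_{d^\star}>\tfrac23\sigma_{d^\star}\ge2C_Br_n\ge\delta,\qquad \widehat\sigma_i<C_Br_n\le\delta\quad(i>d^\star).
$$

Therefore $\widehat d=d^\star$.

**Statement (iii).** Let $\widehat D=\operatorname{diag}(\widehat\sigma_1,\dots,\widehat\sigma_{\widehat d})$, and let $\widehat V$ hold the corresponding right singular vectors. Then

$$
\widehat\beta=\widehat B\widehat V\widehat D^{-1}. \tag{D.2}
$$

Write $P=P_{\beta^\star}$. Since $(I-P)B^\star=0$, we have $(I-P)\widehat\beta=(I-P)\Delta\widehat V\widehat D^{-1}$. Both $P$ and $P_{\widehat\beta}$ have rank $d^\star$, so

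$$
\|P-P_{\widehat\beta}\|_F^2=2d^\star-2\|P\widehat\beta\|_F^2=2\|(I-P)\widehat\beta\|_F^2\le2\|\Delta\|_F^2/\widehat\sigma_{d^\star}^2 .
$$

Statement (iii) now follows from (i) and $\widehat\sigma_{d^\star}>\frac23\sigma_{d^\star}$.

**The probability of $\mathcal E$.** For large $C_1$, we may apply (C1) with $\epsilon=\sqrt{2\log p/(a_1n)}$. It gives $\|E\|_{2,\infty}\le2\sqrt H\epsilon\le c_0\sqrt{\log p/n}$, except with probability $a_0/p$.

For large $C_1$, we may also apply (C2) at the level $k'=k\wedge(p-1)$, because $ck'\log(ep/k')\le3ck\log p\le n$. Since $k'\ge s\wedge\log p$, the two exceptional probabilities sum to at most $C\exp\{-C'(s\wedge\log p)\}$. If $k<p$, the event in (C2) implies (C.1), and the proof is complete.

The case $k\ge p$ needs a separate check only because (C2) stops at level $p-1$. Enlarge $C$ so that $C\ge(2K^2)^{C'}$. The probability bound is then trivial unless $p\ge2K^2>2$. For such $p$, the event in (C2) gives, for every unit vector $v$,

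$$
\frac{p-1}{K}\le\sum_{j=1}^pq(v-v_je_j)=(p-2)q(v)+\sum_{j=1}^p\widehat\Sigma_{jj}v_j^2\le(p-2)q(v)+\frac{p}{2K}.
$$

Thus $q(v)\ge1/(2K)$, and (C.1) holds in this case as well. $\square$

## E Proof of Theorem B.1

Take $c_1=4(1+Q)c_0/\alpha$ and $c_2=\alpha/(8Q)$, and define $b$, $C_B$, $\kappa$ and $\mathcal E$ as before. Let $N\ge C_B\max\{3,16Q/\alpha\}$, and enlarge $C_1$ so that $C_1\ge512m\kappa b^2/\alpha^2$. The bound on the probability of $\mathcal E$ did not use (A1), so it remains valid.

Let $\widetilde B$ minimize $L$ among matrices whose rows outside $\mathcal A$ vanish. Since $n\ge s$, Assumption (A8) makes $\widehat\Sigma_{\mathcal A\mathcal A}$ positive definite almost surely. Hence $\widetilde B$ exists, is unique, and is a function of $\mathcal F=(X_{i,\mathcal A},Y_i)_{i\le n}$. As $L(\widetilde B)\le L(B^\star)$, Lemma D.1 applies to $\Delta=\widetilde B-B^\star$. On $\mathcal E$,

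$$
\|\Delta\|_F<C_Br_n,\qquad q(\Delta)\le2\kappa b^2\lambda_1^2s. \tag{E.1}
$$

Put $G=\widehat U-\widehat\Sigma\widetilde B=E-\widehat\Sigma\Delta$ and $J(\cdot)=\lambda_1\|\cdot\|_{2,1}+\lambda_2\|\cdot\|_*$. Optimality of $\widetilde B$ means that $G_{\mathcal A}$ is a subgradient of $J$ at $\widetilde B_{\mathcal A}$. The next lemma controls the other rows of $G$.

**Lemma E.1.** *On $\mathcal E$, outside an event of probability at most $2A/p$, we have $\|G_{\mathcal A^c}\|_{2,\infty}\le(1-\alpha/2)\lambda_1$.*

*Proof of Lemma E.1.* With $\xi_i=X_{i,\mathcal A^c}-\Gamma X_{i,\mathcal A}$, the identity $G=E-\widehat\Sigma\Delta$ gives

$$
G_{\mathcal A^c}=\Gamma G_{\mathcal A}+(E_{\mathcal A^c}-\Gamma E_{\mathcal A})-T,\qquad T=\frac1n\sum_{i=1}^n\xi_iX_i^\top\Delta. \tag{E.2}
$$

We bound the three terms in turn. By (A9), $\|\Gamma Z\|_{2,\infty}\le Q\|Z\|_{2,\infty}$ for every $Z\in\mathbb R^{s\times H}$.

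By (E.1) and (A2′), no row of $\widetilde B_{\mathcal A}$ vanishes. Thus $G_{\mathcal A}=\lambda_1\widetilde R+\lambda_2S$, where $\widetilde R_j=\widetilde B_j/\|\widetilde B_j\|_2$ and $S$ is a subgradient of the nuclear norm. In particular, $\|S\|_{2,\infty}\le\|S\|\le1$. The triangle inequality gives $\|\widetilde R_j-R_j\|_2\le2\|\Delta_j\|_2/\|B_j^\star\|_2\le2C_B/N$. By (A10),

$$
\|\Gamma G_{\mathcal A}\|_{2,\infty}\le\lambda_1(1-\alpha+2QC_B/N+Qc_2)\le(1-3\alpha/4)\lambda_1 .
$$

For the second term, the definition of $\mathcal E$ gives

$$
\|E_{\mathcal A^c}-\Gamma E_{\mathcal A}\|_{2,\infty}\le(1+Q)c_0\sqrt{\log p/n}\le\alpha\lambda_1/8 .
$$

For the third term, (A8) shows that $\xi_i$ is centered normal, has coordinate variances at most $m$, and is independent of $X_{i,\mathcal A}$. It is also independent of $Y_i$ given $X_{i,\mathcal A}$. The i.i.d. vectors $\xi_1,\dots,\xi_n$ are therefore independent of $\mathcal F$.

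Given $\mathcal F$, the entry $T_{jh}$ is centered normal with variance at most $m\,q(\Delta_{\cdot h})/n$, where $\Delta_{\cdot h}$ is the $h$-th column of $\Delta$. A standard normal variable exceeds $2\sqrt{\log p}$ in absolute value with probability at most $2p^{-2}$. So, except with probability $2A/p$, we have $T_{jh}^2\le4m\,q(\Delta_{\cdot h})\log p/n$ for all $j$ and $h$. Summing over $h$ and using (E.1),

$$
\|T\|_{2,\infty}^2\le4m\,q(\Delta)\log p/n\le8m\kappa b^2\lambda_1^2/C_1\le(\alpha\lambda_1/8)^2 .
$$

Adding the three bounds in (E.2) proves the lemma. $\square$

*Proof of Theorem B.1.* We work on the event where $\mathcal E$ and the bound of Lemma E.1 both hold. It has the required probability after adjusting $C$ and $C'$.

Deleting rows cannot increase the nuclear norm. Hence, for every $B$,

$$
J(B)\ge J(B_{\mathcal A})+\lambda_1\|B_{\mathcal A^c}\|_{2,1}\ge J(\widetilde B)+\langle G_{\mathcal A},B_{\mathcal A}-\widetilde B_{\mathcal A}\rangle+\lambda_1\|B_{\mathcal A^c}\|_{2,1}.
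$$

The function $L-J$ is convex with gradient $-G$ at $\widetilde B$. Adding its tangent inequality to the last display gives

$$
L(B)-L(\widetilde B)\ge\lambda_1\|B_{\mathcal A^c}\|_{2,1}-\langle G_{\mathcal A^c},B_{\mathcal A^c}\rangle\ge\tfrac12\alpha\lambda_1\|B_{\mathcal A^c}\|_{2,1}.
$$

Thus $\widetilde B$ minimizes $L$, and every minimizer vanishes outside $\mathcal A$. It follows that $\widehat B=\widetilde B$ is the unique minimizer. Identity (D.2), which holds for any value of $\widehat d$, now gives $\widehat{\mathcal A}\subseteq\mathcal A$.

Conversely, let $j\in\mathcal A$. By (E.1) and (A2′), $\|\widehat B_j\|_2>(N-C_B)r_n\ge\delta$, so in particular $\widehat d\ge1$. If $\widehat\beta_j$ were zero, $\widehat B_j$ would also be the $j$-th row of $(I-\widehat\beta\widehat\beta^\top)\widehat B$. That matrix has spectral norm less than $\delta$ by the definition of $\widehat d$, a contradiction. Hence $\mathcal A\subseteq\widehat{\mathcal A}$. $\square$

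## References

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37(4):1705–1732.

Candès, E. J., Romberg, J. K., and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8):1207–1223.

Horn, R. A. and Johnson, C. R. (2012). *Matrix Analysis*, 2nd edition. Cambridge University Press.

Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics*, 39(4):2164–2204.

Obozinski, G., Wainwright, M. J., and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *The Annals of Statistics*, 39(1):1–47.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. *arXiv preprint arXiv:1312.2903*.

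Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12(1):99–111.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323.

Zeng, J., Mai, Q., and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction (with supplementary materials). *Journal of the American Statistical Association*, 119(545):343–355.

Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. *arXiv preprint arXiv:2608.29018*.
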